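# Minimax exponents for the conditional second order parameter in Hall-type models – the rough tail index case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the second order parameter $\rho(x)$ of a heavy tailed response given a random covariate of dimension $p$. The conditional survival function has a Hall-type expansion, with coefficients of constant sign bounded away from zero and a remainder of smaller polynomial order. The exponents must be continuous at $x$, but no smoothness is required of the scale or of the covariate density, which is bounded above and below. If $\rho$ is $\sigma$-Hölder and the amplitude of the second order term is $s$-Hölder, our estimator converges at the rate $n^{-\min(\theta,s/p)}$, up to an arbitrarily small loss in the exponent. The explicit exponent $\theta$ cannot be improved even if the tail index function is known. When the permitted modulus of continuity is worse than every power, the tail index itself has no polynomial rate, yet $\theta$ is attainable if and only if $s\ge p\theta$. The same construction gives a bias-corrected estimator of a Hölder tail index with the optimal exponent, and confidence intervals.

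**Keywords:** second order parameter, conditional tail index, bias correction, minimax rate, Hermite interpolation.

## 1 Introduction

The accuracy of inference about a heavy tail depends on how fast that tail approaches a power law. This speed is measured by the second order parameter, on which both bias correction and threshold selection rely. For a single sample its estimation is well developed; see Feuerverger and Hall (1999), Gomes *et al.* (2002) and Fraga Alves *et al.* (2003). We consider the case where the response $Y$ is observed together with a random covariate $X$.

Write the conditional survival function as
$$\bar F(y;z)=c_1(z)\,y^{-1/\gamma(z)}\{1+B(z)\,y^{\rho(z)/\gamma(z)}+\cdots\},\tag{1}$$
with tail index $\gamma>0$, second order parameter $\rho<0$ and amplitude $B$. A local estimator pools the excesses over a threshold $\omega$ whose covariates lie within distance $h$ of $x$. The pooled tail departs from a power law for two reasons: the second order term, of size $b\asymp\omega^{\rho/\gamma}$, and the variation of $\gamma$ over the window. To estimate $\rho(x)$ one has to tell these two apart.

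Goegebeur and de Wet (2012) estimated $\rho(x)$ for fixed covariates. For random covariates, Goegebeur *et al.* (2014) obtained a consistent estimator from power moments of the log-excesses, and used it to correct the bias of local estimators of $\gamma(x)$. They assume Lipschitz conditions and $h\ln\omega=o(b)$, so that the variation of $\gamma$ is negligible against the second order term. Local bias correction was developed further by Dierckx *et al.* (2014) and Daouia *et al.* (2023). Recently, Li and Peng (2026) treated a twice differentiable time-varying index, and Peng *et al.* (2026) used a projection to remove the leading bias from specification tests in a conditional Hall class. We know of no minimax lower bound for $\rho(x)$, and of no rate that holds without quantitative smoothness of $\gamma$.

This paper shows that the second order term can be recovered even when the variation of $\gamma$ is far larger than it. Under an expansion of type (1) with a polynomially smaller remainder, continuity of $\gamma$ at $x$ suffices to estimate a Hölder $\rho$ with the same exponent as if $\gamma$ were known, provided $B$ is smooth enough. For moduli of continuity worse than every power, we find exactly how smooth $B$ has to be. In the other direction, a Hölder $\gamma$ can be bias-corrected with the optimal exponent when the other exponents are merely continuous at $x$ and $B$ is merely measurable. Compared with Goegebeur *et al.* (2014), we assume more about the dependence on $y$, and much less about how the leading term depends on the covariate.

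This differs from the estimation of a variance under a rough mean, where the minimax exponent tends to zero with the smoothness of the nuisance (Wang *et al.*, 2008; Shen *et al.*, 2020; Aronow and Lopatto, 2026). The reason is that variation of $\gamma$ produces only powers of $y$ close to the leading one. A combination of a slowly growing number of log-excess moments removes all of them at once.

Several ingredients are borrowed. The moment statistics are those of Goegebeur *et al.* (2014). Removing exponentials with a polynomial is Prony's method, and the stability of isolated nodes next to a cluster was studied by Batenkov *et al.* (2021). Insensitivity to a nuisance to high order is the theme of Mackey *et al.* (2018). Tuning follows Lepski (1990). The lower bounds use the tail splicing of Hall and Welsh (1984) and random sign priors as in Robins *et al.* (2009).

Section 2 constructs the estimator of $\rho(x)$. Section 3 treats $\gamma(x)$ and asymptotic normality. Section 4 contains the lower bounds and an example. All proofs are in the appendix.

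## 2 Construction of the estimator and rate of convergence

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in[0,1)^p\times(0,\infty)$, and fix $x\in[0,1)^p$. Fix also an integer $J\ge2$, a constant $L\ge2$ and a nondecreasing function $w\ge0$ with $w(0+)=0$.

$(\mathcal G)$ *The density $g$ of $X$ satisfies $1/L\le g\le L$.*

$(\mathcal H)$ *For all $z$ and all $y\ge1$,*
$$\Big|\bar F(y;z)-\sum_{l=1}^Jc_l(z)y^{-\alpha_l(z)}\Big|\le Ly^{-\alpha_{J+1}(z)}.$$
*The functions $c_l$ and $\alpha_l$ are measurable, each $c_l$ has constant sign, and*
$$1/L\le|c_l|\le L,\qquad \alpha_1\ge1/L,\qquad\alpha_{l+1}-\alpha_l\ge1/L,\qquad\alpha_{J+1}\le L.$$

$(\mathcal C)$ *For all $z$ and $l\le J+1$, $|\alpha_l(z)-\alpha_l(x)|\le w(\|z-x\|)$.*

Thus $\gamma=1/\alpha_1$, $\rho=1-\alpha_2/\alpha_1$ and $B=c_2/c_1$. We write $\gamma_l=1/\alpha_l$. Let $\mathcal P$ be the class of distributions satisfying the three conditions. With $\|\cdot\|_\sigma$ the usual Hölder norm of order $\sigma>0$, put
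$$\mathcal P_\gamma(\sigma)=\{P\in\mathcal P:\|\gamma\|_\sigma\le L\},\qquad \mathcal P_\rho(\sigma,s)=\{P\in\mathcal P:\|\rho\|_\sigma\le L,\ \|B\|_s\le L\}.$$
In rates and powers of $\omega$, $\alpha_l$ without an argument means $\alpha_l(x)$. For $l=1,2$, define
$$\kappa_l=\frac{\alpha_{J+1}-\alpha_l}{2\alpha_{J+1}-\alpha_1},\qquad \theta_l=\Big(\frac1{\kappa_l}+\frac p\sigma\Big)^{-1}.\tag{2}$$
Note that $1/(2L^2)\le\kappa_2<\kappa_1<1/2$. The case $J=2$ is a third order Hall condition. Writing $\alpha_3=(1+|\rho|+|\rho'|)\alpha_1$ at $x$, it gives
$$\frac1{\theta_1}=2+\frac p\sigma+\frac1{|\rho|+|\rho'|},\qquad \frac1{\theta_2}=2+\frac p\sigma+\frac{1+2|\rho|}{|\rho'|}.$$

For $\omega\ge1$ and integers $j\ge0$, let
$$U_j(y)=\frac{(\ln y-\ln\omega)^j}{j!}\mathbf 1\{y>\omega\}.$$
For $j\ge1$ its conditional mean is $\int_0^\infty v^{j-1}\bar F(\omega e^v;z)\,dv/(j-1)!$. Hence $(\mathcal H)$ gives, for all $j\ge0$,
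$$\Big|\mathbb E[U_j(Y)\mid X=z]-\sum_{l=1}^Jc_l(z)\omega^{-\alpha_l(z)}\gamma_l^j(z)\Big|\le L^{j+1}\omega^{-\alpha_{J+1}(z)}.\tag{3}$$

We first record what variation of $\gamma$ does to the existing estimator. Let $K$ be a bounded density supported in the unit ball, and set
$$T_n^{(j)}=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)U_j(Y_i),\qquad M_j=\frac{T_n^{(j)}}{T_n^{(0)}},\qquad R_n=\frac{M_1^\tau-M_2^{\tau/2}}{M_2^{\tau/2}-M_3^{\tau/3}},$$
where $\tau\ne0$. With a common kernel, the estimator of $\rho(x)$ in Goegebeur *et al.* (2014) is $3(R_n-1)/(R_n-3)$.

**Proposition 1** *Let $P\in\mathcal P$, let $x$ be an interior point, and let $V_n$ be the variance of $\gamma(x-hZ)$ for $Z$ with density $K$. Suppose that $h\to0$, $\omega\to\infty$, $w(h)\ln\omega=O(1)$ and*
$$\omega^{\alpha_1-\alpha_2}+(nh^p\omega^{-\alpha_1})^{-1/2}=o(V_n).$$
*Then $3(R_n-1)/(R_n-3)\to0$ in probability, whatever the value of $\rho(x)$.*

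We now construct our estimator. Fix $0<\eta<\min\{1/(4L^2),\sigma/(\sigma+p)\}$ and put $\eta_0=\eta/(2L)$. Dyadic cubes of side $2^{-k}$ are said to be of generation $k$, and $Q_k$ is the one containing $x$. Let $k_0=\lceil\ln\ln n\rceil$, and let $k_1$ be the largest $k$ with $n2^{-kp}\ge n^\eta$. Split the sample into $\lceil3\ln n\rceil$ blocks of equal size $N$, discarding any remainder. Inverses that do not exist are set to zero. Constants $C$ depend only on $p,J,L,\sigma,s,\eta$, while the meaning of "$n$ large" may also depend on $w$.

**Locating the exponents.** Let $\mathcal S$ be the set of triples $(c,\alpha,S)$ in which $c\in\mathbb R^J$ and $\alpha\in\mathbb R^{J+1}$ obey the numerical bounds in $(\mathcal H)$, and the sequence $S$ satisfies
$$\Big|S_j-\sum_{l\le J}c_le^{-\alpha_lj}\Big|\le Le^{-\alpha_{J+1}j},\qquad j\ge0.$$
Among the observations of the first block with $X_i\in Q_{k_0}$, let $\hat S_j$ be the proportion with $Y_i>e^j$. Choose measurably $(\tilde c,\tilde\alpha,\tilde S)\in\mathcal S$ minimizing $\sup_j|\tilde S_j-\hat S_j|$ to within $1/n$, and put $\tilde\gamma_l=1/\tilde\alpha_l$.

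**Lemma 1** *We have $\max_{l\le J}|\tilde\alpha_l-\alpha_l(x)|\to0$ in probability, uniformly over $\mathcal P$.*

No rate is needed in this step.

**Separating the terms.** Let $d>0$ be a small constant and $m=\lfloor d\ln\omega\rfloor+1$. For $l\in\{1,2\}$ and $t\in\{0,1\}$, let $H_{lt}(v)=\sum_jq_jv^j$ be the polynomial of degree less than $Jm$ such that

- $H_{lt}(v)-v^t\omega^{1/v}$ has a zero of order at least $m$ at $\tilde\gamma_l$;
- $H_{lt}$ has a zero of order at least $m$ at each of the other points $\tilde\gamma_k$, $k\le J$.

Define
$$\psi_{lt}(y)=\sum_jq_jU_j(y).$$
The next lemma is the basis of the method. It says that $\psi_{lt}(Y)$ is almost unbiased for $c_l(z)\gamma_l^t(z)$ as soon as the exponents are located to within a *fixed* tolerance.

**Lemma 2** *There are $d>0$ and $0<\delta\le\eta_0/4$, depending only on $\eta,J,L$, with the following property. Regard $\tilde\alpha$ as fixed, and suppose that $|\tilde\alpha_k-\alpha_k(x)|\le\delta$ for $k\le J$ and $|\alpha_k(z)-\alpha_k(x)|\le\delta$ for $k\le J+1$. Then, for all $\omega\ge1$ and $r\in\{2,4\}$,*
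$$\big|\mathbb E[\psi_{lt}(Y)\mid X=z]-c_l(z)\gamma_l^t(z)\big|\le C\omega^{\alpha_l-\alpha_{J+1}+\eta_0},\tag{4}$$
$$\mathbb E[|\psi_{lt}(Y)|^r\mid X=z]^{1/r}\le C\omega^{\alpha_l-\alpha_1/r+\eta_0}.\tag{5}$$

We use this $d$ from now on.

**Estimating averages.** Put $a_{lt}=g\,c_l\gamma_l^t$, and write $\langle f\rangle_Q=|Q|^{-1}\int_Qf$. Given a function $\phi$ on $Q$ with $|\phi|\le1$, we estimate $\langle\phi a_{lt}\rangle_Q$ from one block as follows. Divide the block into $\lceil\ln^2n\rceil$ equal groups. Average $|Q|^{-1}\mathbf 1_Q(X_i)\phi(X_i)\psi_{lt}(Y_i)$ in each group, and let $\hat I_\omega$ be the median of these averages. For $\omega\in\{1,e,\dots,e^{\lceil L\ln n\rceil}\}$, put
$$T_\omega=\omega^{\tilde\alpha_l-\tilde\alpha_1/2+2\eta_0}(n|Q|)^{-1/2}\ln^2n.$$
Let $\hat\omega$ be the smallest grid point $\omega$ such that $|\hat I_\omega-\hat I_{\omega'}|\le4T_{\omega'}$ for all grid points $\omega'\ge\omega$. The estimate is $[\phi a_{lt}]_Q:=\hat I_{\hat\omega}$. Other bounded $\phi$ are treated by rescaling, and vectors and matrices entry by entry.

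**Lemma 3** *Let $Q\subset Q_{k_0}$ be a dyadic cube of generation at most $k_1$, and let $\phi$ and $\tilde\alpha$ be determined by earlier blocks, with $\max_{k\le J}|\tilde\alpha_k-\alpha_k(x)|\le\delta$. For $n$ large, with conditional probability at least $1-n^{-2}$,*
$$\big|[\phi a_{lt}]_Q-\langle\phi a_{lt}\rangle_Q\big|\le\|\phi\|_\infty(n|Q|)^{-\kappa_l+\eta}.$$

**A substitute for $\gamma$.** With $f_2=1/(1-\rho)$ we have the identity
$$a_{21}=f_2\,\gamma\,a_{20}.\tag{6}$$
It suggests a weighted local polynomial fit of $f_2$, but the weight contains $\gamma$, which may be impossible to estimate accurately. We replace $\gamma$ by a function $u$ whose weighted averages are accurate at every scale.

Let $D=\lceil\max(\sigma,p)\rceil$. Let $\pi_Q$ and $\bar\pi_Q$ be the vectors of monomials of degree at most $D$ and $3D$, in coordinates that map $Q$ to the unit cube. Start from $u_{k_1+1}=0$. For $k=k_1,k_1-1,\dots,k_0$, take a new block and, on each cube $Q\subset Q_{k_0}$ of generation $k$, set
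$$u_k=u_{k+1}-\bar\pi_Q'\,[\bar\pi_Q\bar\pi_Q'a_{10}]_Q^{-1}\Big([\bar\pi_Qu_{k+1}a_{10}]_Q-[\bar\pi_Qa_{11}]_Q\Big).\tag{7}$$
Finally let $u=u_{k_0}$.

**Lemma 4** *Let $s\le p$. With probability tending to one, uniformly over $P\in\mathcal P$ with $\|B\|_s\le C$, we have $\|u\|_\infty\le C$ and, for $Q=Q_k$ and all $k_0\le k\le k_1$,*
$$\big|\langle\pi_Q\pi_Q'(u-\gamma)a_{20}\rangle_Q\big|\le C\ln n\,\big\{(n|Q|)^{-\kappa_1+\eta}+n^{-(1-\eta)s/p}\big\}.$$

**The estimator.** Using a last block, compute for $Q=Q_k$, $k_0\le k\le k_1$,
$$\hat f_{2,k}=\pi_Q(x)'\,[\pi_Q\pi_Q'u\,a_{20}]_Q^{-1}\,[\pi_Qa_{21}]_Q.$$
Let $\hat k$ be the largest such $k$ for which
$$|\hat f_{2,k}-\hat f_{2,j}|\le2^{-j\sigma}\ln^2n\quad\text{for all }k_0\le j\le k,\tag{8}$$
and define $\hat\rho_n(x)=1-1/\hat f_{2,\hat k}$. This estimator uses $J$, $L$, $\sigma$ and $\eta$. It does not use $w$, $s$ or the values of the exponents.

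**Theorem 1** *For all $\sigma,s>0$,*
$$\sup_{P\in\mathcal P_\rho(\sigma,s)}P\Big(|\hat\rho_n(x)-\rho(x)|>n^{-\min(\theta_2,\,s/p)+2\eta}\Big)\to0\quad\text{as }n\to\infty.$$

The exponent does not depend on $w$. Since $p\theta_2<\min(\sigma,p/2)$, the minimum equals $\theta_2$ whenever $B$ is as smooth as $\rho$, and also whenever $s\ge p/2$.

## 3 Bias correction for $\gamma(x)$ and asymptotic normality

With $f_1=\gamma$, the analogue of (6) is $a_{11}=f_1a_{10}$, and no substitute is needed. For $Q=Q_k$ put
$$\hat f_{1,k}=\pi_Q(x)'\,[\pi_Q\pi_Q'a_{10}]_Q^{-1}\,[\pi_Qa_{11}]_Q.$$
Select $k$ by applying rule (8) to these values, and call the result $\hat\gamma_n(x)$.

**Theorem 2** *For all $\sigma>0$,*
$$\sup_{P\in\mathcal P_\gamma(\sigma)}P\Big(|\hat\gamma_n(x)-\gamma(x)|>n^{-\theta_1+2\eta}\Big)\to0\quad\text{as }n\to\infty.$$

For comparison, take $J=2$ and $\sigma=1$. The conditions on $h$ and $\omega$ in Corollaries 4 and 5 of Goegebeur *et al.* (2014) allow at most the exponent $(2+p+1/|\rho|)^{-1}$. Theorem 2 replaces $|\rho|$ by $|\rho|+|\rho'|$, without any rate for estimating $\rho(x)$ and without continuity of $c_1$, $B$ or $g$.

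For confidence intervals we use one threshold, slightly above the optimal one, and ordinary sums. Let $u^{(1)}=1$ and $u^{(2)}=u$. Fix $l\in\{1,2\}$ and $0<\nu<\theta_l$. Take non-random $Q=Q_k$ and $\omega$ with
$$2^{-k\sigma}\asymp n^{-\theta_l},\qquad \omega^{\alpha_l-\alpha_1/2}(n|Q|)^{-1/2}\asymp n^{-\theta_l+\nu}.\tag{9}$$
Write $\pi_i=\pi_Q(X_i)$ and $A_i=u^{(l)}(X_i)\psi_{l0}(Y_i)$. Summing over the observations of the last block with $X_i\in Q$, define
$$\check G=\sum A_i\pi_i\pi_i',\qquad\check\beta=\check G^{-1}\sum\pi_i\psi_{l1}(Y_i),$$
$$\check v^2=\sum\{\pi_Q(x)'\check G^{-1}\pi_i\}^2\{\psi_{l1}(Y_i)-A_i\pi_i'\check\beta\}^2.$$

**Theorem 3** *Let $l=1$ and $P\in\mathcal P_\gamma(\sigma)$, or let $l=2$ and $P\in\mathcal P_\rho(\sigma,s)$ with $s\ge p\theta_2$. Assume (9). If $\eta$ is small enough, then $\check v=O_{\mathbb P}(n^{-\theta_l+2\nu})$ and*
$$\frac{\pi_Q(x)'\check\beta-f_l(x)}{\check v}\xrightarrow{\mathcal D}N(0,1).$$

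## 4 Lower bounds and an example

Fix $0<\alpha_1^0<\dots<\alpha_{J+1}^0$, let $L$ be sufficiently large, and evaluate (2) at $\alpha^0$. We say that the exponent for a parameter $T$ is *at most $\theta$* on a class $\mathcal Q$ if, for every $\nu>0$ and every neighbourhood $\mathcal N$ of $\alpha^0$,
$$\liminf_{n\to\infty}\ \inf_{\hat T}\ \sup_{P\in\mathcal Q:\ \alpha(x)\in\mathcal N}P\big(|\hat T-T|>n^{-\theta-\nu}\big)\ge\tfrac12,$$
where the infimum is over all estimators.

**Theorem 4** *Suppose that $w(h)\ge c\,h^{\min(\sigma,1)}$ for some $c>0$ and all $h\le\sqrt p$.*

*(i) The exponent for $\gamma(x)$ is at most $\theta_1$ on $\mathcal P_\gamma(\sigma)$.*

*(ii) The exponent for $\rho(x)$ is at most $\theta_2$ on $\mathcal P_\rho(\sigma,s)$, even if $g$, $\gamma$ and all the $c_l$ are known constants.*

*Suppose moreover that $\ln w(h)/\ln h\to0$ as $h\to0$.*

*(iii) If $s<p\theta_2$, the exponent for $\rho(x)$ on $\mathcal P_\rho(\sigma,s)$ is at most $2/(1/\theta_2+p/s)$, which is smaller than $\theta_2$.*

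*(iv) The exponent for $\gamma(x)$ is at most $0$ on $\mathcal P_\rho(\sigma,s)$.*

Call the infimum of the valid bounds $\theta$ the minimax exponent at $\alpha^0$. Since $\eta$ is arbitrary and (2) is continuous in $\alpha$, Theorems 1, 2 and 4 give the following.

**Corollary 1** *Under both assumptions on $w$ in Theorem 4, the minimax exponent for $\gamma(x)$ on $\mathcal P_\gamma(\sigma)$ is $\theta_1$. The minimax exponent for $\rho(x)$ on $\mathcal P_\rho(\sigma,s)$ equals $\theta_2$ if and only if $s\ge p\theta_2$.*

As an example, take the model simulated by Goegebeur *et al.* (2014),
$$\bar F(y;z)=\big(1+y^{-\rho(z)/\gamma(z)}\big)^{1/\rho(z)}.\tag{10}$$
Let $\gamma>0$ and $\rho<0$ be continuous on $[0,1]^p$. Taylor's formula gives $(\mathcal H)$ and $(\mathcal C)$ for every $J$, with suitable $L$ and $w$, and with
$$\alpha_l=\frac{1+(l-1)|\rho|}{\gamma},\qquad c_l=\binom{1/\rho}{l-1}.$$
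Hence $B=1/\rho$ is as smooth as $\rho$. Also $\kappa_2=(J-1)|\rho(x)|/(1+2J|\rho(x)|)$, which tends to $1/2$ as $J\to\infty$. Theorem 1 therefore yields the next result, although the estimator does not use the parametric form (10).

**Corollary 2** *In model (10), assume $(\mathcal G)$ and let $\rho$ be $\sigma$-Hölder. For every $\nu>0$, the constants $J,L,\eta$ can be chosen so that*
$$\hat\rho_n(x)-\rho(x)=O_{\mathbb P}(n^{-\sigma/(2\sigma+p)+\nu}).$$
*In particular, a constant $\rho$ can be estimated at the rate $n^{-1/2+\nu}$ in any dimension, for any continuous $\gamma$.*

Some limits of these results should be noted. They determine exponents, and not factors of order $n^{o(1)}$. For $s<p\theta_2$ they only place the minimax exponent between $s/p$ and $2/(1/\theta_2+p/s)$. When $\gamma$ is rough, smoothness of $B$ refers to a particular unit for $Y$, since replacing $Y$ by $aY$ multiplies $B$ by $a^{-\rho/\gamma}$. Finally, the constants in the proofs are large, and we make no claim about finite sample performance.

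## Appendix: Proofs

### Proof of Proposition 1

Let $\mathbb E_*$ refer to the density proportional to $K((x-z)/h)g(z)c_1(z)\omega^{-\alpha_1(z)}$. Its ratio to the density of $x-hZ$ is bounded above and below, because $w(h)\ln\omega=O(1)$. So the variance $V_n^*$ of $\gamma$ under $\mathbb E_*$ is of exact order $V_n$.

By (3),
$$\mathbb ET_n^{(j)}=Z_n\{\mathbb E_*\gamma^j+O(\omega^{\alpha_1-\alpha_2})\},\qquad \operatorname{Var}T_n^{(j)}=O\big(\omega^{-\alpha_1}/(nh^p)\big),$$
where $Z_n\asymp\omega^{-\alpha_1}$ does not depend on $j$. Put $\bar\gamma=\mathbb E_*\gamma$. The third central moment of $\gamma$ is $O(w(h)V_n)$. Hence, for $j=1,2,3$,
$$M_j^{\tau/j}=\bar\gamma^\tau\Big\{1+\frac{\tau(j-1)V_n^*}{2\bar\gamma^2}+o_{\mathbb P}(V_n)\Big\},$$
and $R_n\to1$ in probability. ∎

### Proof of Lemma 1

Every sequence in $\mathcal S$ satisfies $|S_j|\le(J+1)Le^{-j/L}$, so $\mathcal S$ is compact when $S$ carries the supremum norm. Since the $c_l$ are nonzero, $S$ determines $(c_1,\alpha_1),\dots,(c_J,\alpha_J)$ by successive removal of leading terms. By compactness, $(\alpha_1,\dots,\alpha_J)$ is a uniformly continuous function of $S$.

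Write the remainder in $(\mathcal H)$ at $y=e^j$ as $r_j(z)e^{-\alpha_{J+1}(z)j}$, with $|r_j|\le L$. In the resulting expression for $P(Y>e^j\mid X\in Q_{k_0})$, replace every $\alpha_l(z)$ by $\alpha_l(x)$. This changes the value by at most $Cw(\sqrt p\,2^{-k_0})$, uniformly in $j$. Since each $c_l$ has constant sign, the new sequence $S^*$ belongs to a triple of $\mathcal S$ with exponents $\alpha(x)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sup_j|\hat S_j-S_j^*|\to0$ in probability, uniformly over $\mathcal P$. The same then holds for $\tilde S$, and the lemma follows. ∎

### Proof of Lemma 2

The nodes $\tilde\gamma_1,\dots,\tilde\gamma_J$ lie in $[1/L,L]$ and are at least $L^{-3}$ apart. Take $d\le1/(4L^3)$, and let $\Gamma$ be the circle of radius $d$ around $\tilde\gamma_l$. Put $W(v)=\prod_{k\le J}(v-\tilde\gamma_k)$ and $f(v)=v^t\omega^{1/v}$. Hermite's formula reads
$$H_{lt}(v)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{W(\zeta)^m-W(v)^m}{\zeta-v}\,\frac{f(\zeta)}{W(\zeta)^m}\,d\zeta.$$
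Indeed, the right side is a polynomial of degree less than $Jm$. For $v\notin\Gamma$ it equals
$$f(v)\mathbf 1\{|v-\tilde\gamma_l|<d\}-\frac1{2\pi\mathrm i}\oint_\Gamma\frac{W(v)^m}{W(\zeta)^m}\,\frac{f(\zeta)}{\zeta-v}\,d\zeta,\tag{11}$$
so it satisfies the interpolation conditions.

On $\Gamma$ we have $|W(\zeta)|\ge d(2L^3)^{1-J}$ and $|f(\zeta)|\le2L\omega^{\tilde\alpha_l+2L^2d}$. Let
$$M=C_0(C_0/d)^m\omega^{\tilde\alpha_l+2L^2d},$$
where $C_0$ is a large constant depending only on $J$ and $L$. By (11), $|H_{lt}|\le M$ on the circle $|v|=8L$. Cauchy's inequality gives
$$|q_j|\le M(8L)^{-j}.\tag{12}$$
Let $\delta_1=e^{-L/d}\le d/2$. If $v$ is within $\delta_1$ of a node, then $|W(v)|\le(2L)^{J-1}\delta_1$. Since $m\ge d\ln\omega$, (11) gives
$$\big|H_{lt}(v)-f(v)\mathbf 1\{|v-\tilde\gamma_l|<d\}\big|\le M\delta_1^m\le M\omega^{-L}.\tag{13}$$

Choose $d$ so small that $2L^2d+d\ln(C_0/d)\le\eta_0/2$, and let $\delta=\min\{\delta_1/(2L^2),\eta_0/4\}$. Then $M\le C\omega^{\alpha_l+3\eta_0/4}$, and each $\gamma_k(z)$, $k\le J$, is within $\delta_1$ of $\tilde\gamma_k$. By (3) and (12),
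$$\mathbb E[\psi_{lt}(Y)\mid X=z]=\sum_{k\le J}c_k(z)\omega^{-\alpha_k(z)}H_{lt}(\gamma_k(z))+O(M\omega^{-\alpha_{J+1}(z)}).$$
Inserting (13) proves (4).

Next, $U_j^r\le r^{rj}U_{rj}$. So by (3) the conditional $L^r$ norm of $U_j(Y)$ is at most $C(4L)^j\omega^{-\alpha_1(z)/r}$. Summing against (12) proves (5). ∎

### Proof of Lemma 3

We may assume $\|\phi\|_\infty=1$. For $n$ large, Lemma 2 applies to every $z\in Q_{k_0}$. The exponent of $\omega$ in $T_\omega$ exceeds $\alpha_l-\alpha_1/2$ by an amount between $\eta_0$ and $3\eta_0$.

The groups have size of order $n/\ln^3n$. By (5), each group average has standard deviation at most $T_\omega/2$ for $n$ large. By the inequalities of Chebyshev and Hoeffding, $\hat I_\omega$ is within $T_\omega$ of the expected group average, except with probability $e^{-(\ln n)^2/8}$. So this holds for all grid points with probability at least $1-n^{-2}$.

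Let $\omega^*$ be the smallest grid point not below $(n|Q|)^{1/(2\alpha_{J+1}-\alpha_1)}$. For $\omega\ge\omega^*$, (4) bounds the bias by $T_\omega$, so that $|\hat I_\omega-\langle\phi a_{lt}\rangle_Q|\le2T_\omega$. As $T_\omega$ is increasing, we get $\hat\omega\le\omega^*$. The error of $\hat I_{\hat\omega}$ is therefore at most
$$6T_{\omega^*}\le C(n|Q|)^{-\kappa_l+L\eta_0}\ln^2n,$$
where we used $2\alpha_{J+1}-\alpha_1\ge3/L$. Since $L\eta_0=\eta/2$ and $n|Q|\ge n^\eta$, the lemma follows. ∎

### Proof of Lemma 4

The whole construction estimates $O(n)$ averages. By Lemmas 1 and 3, all of them obey the bound of Lemma 3 on an event $\mathcal E$ whose probability tends to one uniformly. We work on $\mathcal E$.

Put $e_k=(n2^{-kp})^{-\kappa_1+\eta}$. This sequence increases geometrically, so $\sum_{j\le k}e_j\le Ce_k$. Also $e_{k_1}\to0$. Let
$$\Delta_k=(u_k-\gamma)a_{10}=u_ka_{10}-a_{11},\qquad N_k=1+\max_{j\ge k}\|u_j\|_\infty.$$

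For $Q$ of generation $k$, write (7) as $u_k=u_{k+1}-\bar\pi_Q'\hat G^{-1}\hat b$. Here $\hat G$ and $\hat b$ estimate $G=\langle\bar\pi_Q\bar\pi_Q'a_{10}\rangle_Q$ and $b=\langle\bar\pi_Q\Delta_{k+1}\rangle_Q$, with
$$|\hat G-G|\le Ce_k,\qquad|\hat b-b|\le Ce_kN_{k+1},\qquad|\hat b|\le CN_{k+1}.$$
Since $a_{10}\ge L^{-2}$, the matrices $G^{-1}$ and $\hat G^{-1}$ are bounded. Hence
$$|\langle\bar\pi_Q\Delta_k\rangle_Q|=|b-\hat b+(\hat G-G)\hat G^{-1}\hat b|\le Ce_kN_{k+1}.\tag{14}$$

The first step gives $N_{k_1}\le C$. Let $k<k_1$. On each child $Q'$ of $Q$, the entries of $\bar\pi_Q$ are linear combinations of those of $\bar\pi_{Q'}$ with bounded coefficients. So (14) at generation $k+1$ gives $|b|\le Ce_{k+1}N_{k+1}$, and therefore
$$\|u_k-u_{k+1}\|_\infty\le Ce_{k+1}N_{k+1}.$$
It follows that $N_k\le N_{k+1}(1+Ce_{k+1})$, so the $N_k$ are bounded and $\|u-u_k\|_\infty\le Ce_k$. Combined with (14), this shows that every cube $Q'\subset Q_{k_0}$ of generation $j\in[k_0,k_1]$ satisfies
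$$|\langle\bar\pi_{Q'}(u-\gamma)a_{10}\rangle_{Q'}|\le Ce_j.\tag{15}$$

Now use $a_{20}=a_{10}B$. On each cube of generation $j$, let $B_j$ be a Taylor polynomial of $B$ of degree at most $D$, so that $\|B-B_j\|_\infty\le C2^{-js}$. On $Q=Q_k$ write
$$B=B_k+\sum_{j=k+1}^{k_1}(B_j-B_{j-1})+(B-B_{k_1}).$$
On a cube of generation $j$, the entries of $\pi_Q\pi_Q'(B_j-B_{j-1})$ are polynomials of degree at most $3D$, bounded by $C2^{-js}$. By (15), the quantity in the lemma is at most
$$C\Big(e_k+\sum_{j=k+1}^{k_1}e_j2^{-js}+2^{-k_1s}\Big).$$
The sequence $e_j2^{-js}$ is geometric, so its terms are at most $\max(e_k,2^{-k_1s})$. Finally, $2^{-k_1s}\le Cn^{-(1-\eta)s/p}$. ∎

### Proof of Theorems 1 and 2

Replacing $s$ by $\min(s,p)$ does not change $\min(\theta_2,s/p)$, so we assume $s\le p$. We work on $\mathcal E$.

Let $Q=Q_k$. Put $G=\langle\pi_Q\pi_Q'a_{10}\rangle_Q$ if $l=1$, and $G=\langle\pi_Q\pi_Q'\gamma a_{20}\rangle_Q$ if $l=2$. In both cases the weight has constant sign and is bounded away from zero, so $G^{-1}$ is bounded.

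We have $\|f_l\|_\sigma\le C$. Let $\pi_Q'\beta$ be the Taylor polynomial of $f_l$ at $x$. Then $|\beta|\le C$ and, by (6) and its analogue,
$$\langle\pi_Qa_{l1}\rangle_Q=G\beta+O(2^{-k\sigma}).$$
Lemmas 3 and 4 now give
$$|\hat f_{l,k}-f_l(x)|\le C\ln n\,\big\{2^{-k\sigma}+(n2^{-kp})^{-\kappa_l+\eta}+n^{-(1-\eta)s/p}\mathbf 1\{l=2\}\big\}.\tag{16}$$

Let $k^*$ be the largest $k$ for which the first term in braces is at least as large as each of the other two. Then $2^{k^*}$ grows like a power of $n$, and $n2^{-k^*p}\ge n^{\sigma/(\sigma+p)}$. Thus $k_0\le k^*\le k_1$ for $n$ large. By (16), $k^*$ satisfies (8), so $\hat k\ge k^*$. Taking $j=k^*$ in (8) gives
$$|\hat f_{l,\hat k}-f_l(x)|\le C2^{-k^*\sigma}\ln^2n.$$

The map $\kappa\mapsto(1/\kappa+p/\sigma)^{-1}$ has derivative at most one. Hence $2^{-k^*\sigma}$ is at most $Cn^{-\theta_1+\eta}$ if $l=1$, and at most $Cn^{-\min(\theta_2,s/p)+\eta}$ if $l=2$. As $f_2\ge L^{-2}$, the bound for $f_2$ carries over to $\rho=1-1/f_2$. ∎

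### Proof of Theorem 3

We condition on the earlier blocks, and may assume that Lemmas 2 and 4 apply. Put $r_n=n^{-\theta_l+\nu}$. The notation $n^{O(\eta)}$ stands for a factor between $n^{-c\eta}$ and $n^{c\eta}$ for $n$ large, with $c$ independent of $\eta$.

With $G$ and $\beta$ as in the previous proof, let
$$\zeta_i=\mathbf 1_Q(X_i)\pi_i\{\psi_{l1}(Y_i)-A_i\pi_i'\beta\},$$
so that $\check\beta-\beta=\check G^{-1}\sum\zeta_i$. By (9), $(n|Q|)^{-\kappa_l}\asymp n^{-\theta_l}$, and $\omega$ has the order of a power of $n$ exceeding $(n|Q|)^{1/(2\alpha_{J+1}-\alpha_1)}$. So (4), (5) and Lemma 4 give
$$|\mathbb E\zeta_i|\le|Q|n^{-\theta_l+O(\eta)},\qquad \mathbb E|\zeta_i|^r\le|Q|\omega^{r\alpha_l-\alpha_1}n^{O(\eta)},\quad r=2,4.\tag{17}$$

We need a matching lower bound on the variance. Let $\psi=\psi_{l1}-a\psi_{l0}$ with $|a|\le C$, and let $\Pi_\alpha$ be the law with survival function $y^{-\alpha}$, $y\ge1$. Choose $v=\tilde\gamma_l\pm\delta_1$ with $|v-a|\ge\delta_1$. By (13),
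$$\int\psi\,d\Pi_{1/v}=v-a+o(1).$$
Since $\psi$ vanishes below $\omega$, the Cauchy–Schwarz inequality gives
$$\int\psi^2d\Pi_{\alpha_1(z)}\ge C^{-1}\omega^{2/v-\alpha_1(z)}=\omega^{2\alpha_l-\alpha_1}n^{O(\eta)}.$$
Using $U_jU_k=\binom{j+k}jU_{j+k}$, (3) and (12), we also have
$$\mathbb E[\psi^2(Y)\mid X=z]=c_1(z)\int\psi^2d\Pi_{\alpha_1(z)}+O(M^2\omega^{-\alpha_2(z)}).$$
The last term is negligible for small $\eta$.

Let $\lambda=G^{-1}\pi_Q(x)$. As $\langle(\lambda'\pi_Q)^2\rangle_Q\asymp1$, we obtain
$$\operatorname{Var}(\lambda'\zeta_i)=|Q|\omega^{2\alpha_l-\alpha_1}n^{O(\eta)}.$$
So $(N|Q|)^{-1}\sum\lambda'\zeta_i$ has standard deviation $r_nn^{O(\eta)}$. By (17), this dominates its mean when $\eta$ is small. The Lyapunov ratio of order four is at most
$$\omega^{\alpha_1}(n|Q|)^{-1}n^{O(\eta)}\le r_n^2n^{O(\eta)}\to0.$$
This gives asymptotic normality of the sum. By Chebyshev's inequality, it also shows that $\sum(\lambda'\zeta_i)^2$ divided by the variance of the sum tends to one in probability.

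Finally, $\check G/(N|Q|)-G$ and $\check\beta-\beta$ are $O_{\mathbb P}(r_nn^{O(\eta)})$. Replace $\check G$ by $N|Q|G$ in the numerator and in $\check v$, and $\check\beta$ by $\beta$ in $\check v$. By (5) and the triangle inequality in $\ell^2$, both change by $O_{\mathbb P}(r_n^2n^{O(\eta)})$, which is negligible. ∎

### Proof of Theorem 4

We take $g\equiv1$ and $\alpha_{J+1}\equiv\alpha_{J+1}^0$, and write survival functions in the variable $v=\ln y\ge0$. Constants may now depend on $\alpha^0$. In each part we construct two priors on the class, under each of which the parameter is constant, such that the two laws of the sample have total variation distance $o(1)$. Any estimator then errs by at least half the separation, with probability at least $1/2-o(1)$, under one of the priors.

**Splicing.** Let $\varepsilon$ be a negative power of $n$. Let $S_0(v)=J^{-1}\sum_{k\le J}e^{-\alpha_kv}$, with all $\alpha_k=\alpha_k^0+O(1/\ln n)$. Obtain $S^*$ by changing the coefficient and the exponent of the $l$-th term by $O(\varepsilon)$. Define $v_0$ by $e^{-(\alpha_{J+1}^0-\alpha_l^0)v_0}=\varepsilon\ln^2n$, and put
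$$S_1(v)=S_0(v)+\min\{1,(v-v_0)_+\}\,\{S^*(v)-S_0(v)\}.\tag{18}$$
Both $S^*-S_0$ and its derivative are bounded by $C\varepsilon(1+v)e^{-(\alpha_l^0-C/\ln n)v}$, and $v_0=O(\ln n)$. This has three consequences.

First, on $[v_0,v_0+1]$ the ratio of the derivatives of $S_1$ and $S_0$ tends to one. Elsewhere $S_1$ equals $S_0$ or $S^*$. So $S_1$ is a survival function.

Second, $|S_1-S^*|\le(C/\ln n)e^{-\alpha_{J+1}^0v}$ for $v\le v_0+1$, and $S_1=S^*$ afterwards. So $S_1$ satisfies $(\mathcal H)$ with the coefficients and exponents of $S^*$.

Third, the densities agree below $v_0$, and that of $S_0$ is at least $C^{-1}e^{-(\alpha_1^0+C/\ln n)v}$. Hence
$$\chi^2(S_1,S_0)\le C\varepsilon^2(\ln n)^2e^{-(2\alpha_l^0-\alpha_1^0)v_0}=\varepsilon^{1/\kappa_l}n^{o(1)}.\tag{19}$$

**Parts (i) and (ii).** Let $\Phi$ be smooth and supported in the unit ball, with $0\le\Phi\le1=\Phi(0)$. Take $l=1$ for (i) and $l=2$ for (ii). Put $\varepsilon=n^{-\theta_l-\nu/2}$ and $h=(\varepsilon\ln n)^{1/\sigma}$.

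The first distribution uses $S_0$ with exponents $\alpha^0$ at every $z$. The second uses (18) with $\alpha_l(z)=\alpha_l^0+\varepsilon\Phi((z-x)/h)$. The perturbation has $\sigma$-Hölder norm $O(1/\ln n)$, so both distributions satisfy $(\mathcal C)$ and belong to the class. The separation is of order $\varepsilon$. By (19), the Kullback–Leibler divergence between the samples is at most
$$Cnh^p\varepsilon^{1/\kappa_l}n^{o(1)}=n^{1+o(1)}\varepsilon^{1/\theta_l}\to0.$$

**Part (iii).** The idea is to let small fluctuations of $B$, correlated with those of $\gamma$, imitate a change in $\rho$. Put
$$\theta'=\frac2{1/\theta_2+p/s},\qquad\varepsilon=n^{-\theta'-\nu/3},\qquad h=(\varepsilon\ln n)^{1/\sigma},\qquad h_1=(\varepsilon\ln n)^{1/s}.$$
Since $s<p\theta_2<\sigma$, we have $h_1\le h$. Let $\Delta(z)=\varepsilon n^{-\nu/3}\Phi((z-x)/h)$.

Consider the cells $c$ of a grid of side $h_1$ that meet the support of $\Delta$, and give them independent symmetric signs $\xi_c$. Let $\xi(z)=\xi_c$ on $c$, and $\xi(z)=0$ outside these cells. Let $\Phi_c$ be a rescaled smooth bump, equal to one on $c$ and zero outside the concentric cube of side $3h_1$. Put $\Xi=\sum_c\xi_c\Phi_c$. Then $\|\varepsilon\Xi\|_s=O(1/\ln n)$ and $\mathbb E\Xi(z)=0$. On the cells, $\mathbb E[\xi(z)\Xi(z)]=1$.

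Let $\delta_n=w(n^{-2})/\ln n$, which is $n^{-o(1)}$. In this proof let $m=\lceil4\ln n/\ln(1/\delta_n)\rceil$, which is $o(\ln n)$. Let $\Lambda_0,\dots,\Lambda_m$ be the Lagrange polynomials of the nodes $\lambda_j=1+\delta_nj/m$. Define $\mu_j(z)$ by
$$1+\varepsilon\mu_j(z)=\sum_{i=0}^m\Lambda_j\Big(\frac{\lambda_i}{1+\Delta(z)}\Big).\tag{20}$$
Then $\sum_j\mu_j=0$, and $\mu_j=0$ where $\Delta=0$. For complex $|\lambda-1|\le2\delta_n$,
$$|\Lambda_j(\lambda)|\le\frac{(3m)^m}{j!(m-j)!}\le(6e)^m.$$
So $|\Lambda_j'|\le(6e)^m/\delta_n$ on $[1-\delta_n,1+\delta_n]$, and
$$|\mu_j|\le2(m+1)(6e)^mn^{-\nu/3}/\delta_n\to0.$$

Given the signs, let $\lambda(z)=\lambda_j$ with probability $\{1+\xi(z)\mu_j(z)\}/(m+1)$. We realize $\lambda$ as a measurable function by applying the quantile transform to independent uniform variables, one for each cube of a grid of side $n^{-3}$. On the ball of radius $n^{-2}$ around $x$ we reset $\lambda=1$. With probability $1-o(1)$, no $X_i$ lies in this ball and no two share a small cube. We condition on such a design. The $\lambda(X_i)$ are then independent given the signs.

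Under the first prior, the survival function at $z$ is $S_0$ with exponents
$$\alpha_1^0\lambda(z),\ \alpha_2^0\lambda(z),\ \alpha_3^0,\dots,\alpha_J^0.$$
Under the second prior it is (18), where the second term is changed to
$$J^{-1}\{1+\varepsilon\Xi(z)\}\exp\{-\alpha_2^0\lambda(z)(1+\Delta(z))v\}.$$
The first prior has $B=1$ and $1-\rho=\alpha_2^0/\alpha_1^0$. The second has $B=1+\varepsilon\Xi$ and $1-\rho=(1+\Delta)\alpha_2^0/\alpha_1^0$. Condition $(\mathcal C)$ holds by the choice of $\delta_n$ and because $\|\Delta\|_\sigma\to0$. So both priors are supported in $\mathcal P_\rho(\sigma,s)$, and the separation is of order $n^{-\theta'-2\nu/3}$.

We first compare the laws of one response at $z$. Put $F(\lambda)=\exp\{-\alpha_2^0\lambda(1+\Delta(z))v\}$, and let $\mathcal IF$ be its interpolating polynomial at the nodes $\lambda_j$. By (20),
$$\mathbb E[S^*(v)-S_0(v)]=\frac1{J(m+1)}\sum_{i=0}^m(\mathcal IF-F)\Big(\frac{\lambda_i}{1+\Delta(z)}\Big).$$
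As functions of $\lambda$, both $F$ and $\partial F/\partial v$ are analytic and bounded by $Ce^{-\alpha_1^0v}$ on a fixed disc around $1$. Their interpolation errors on $[1-\delta_n,1+\delta_n]$ are therefore at most $(C\delta_n)^{m+1}e^{-\alpha_1^0v}\le n^{-2}e^{-\alpha_1^0v}$. Since (18) is linear in $S^*-S_0$, the two laws of one response are within $Cn^{-2}$ in total variation.

Responses with $\|X_i-x\|>Ch$ are independent of the signs and have the same law under both priors. Call one of the remaining points isolated if no other of them lies within distance $3\sqrt p\,h_1$. The response at an isolated point depends on signs that affect no other response, so it is independent of all the others. The isolated points thus contribute at most $C/n$ to the total variation distance.

Let $N^*$ be the number of remaining points that are not isolated. Then $\mathbb EN^*\le Cn^2h^ph_1^p$. For these points, condition on the signs and on $\lambda$, which have the same law under both priors. By (19), Pinsker's inequality and convexity, they contribute at most $(N^*\varepsilon^{1/\kappa_2}n^{o(1)})^{1/2}$. The square of this bound has expectation at most
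$$n^{2+o(1)}\varepsilon^{1/\theta_2+p/s}=n^{2+o(1)}\varepsilon^{2/\theta'}\to0.$$
This proves (iii).

**Part (iv).** Use the survival function of the first prior in (iii) with two non-random choices of $\lambda$. The first is $\lambda\equiv1$. The second equals $1+\delta_n$ on the ball of radius $n^{-2}$ around $x$, and $1$ elsewhere. Both distributions lie in $\mathcal P_\rho(\sigma,s)$. The laws of the samples are within $Cn^{1-2p}$ in total variation, while the values of $\gamma(x)$ differ by an amount of order $\delta_n=n^{-o(1)}$. ∎
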